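# Exact Ratchets and Real-Data Oscillations in Self-Distilled Masked Diffusion Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked diffusion language models often use confidence to choose which positions to decode together. When such a model is retrained on its own samples, the schedule changes the model and the model changes the schedule. Under perfect learning, this loop is known to stop after one round near a generic product distribution. We ask whether it stops from an arbitrary start.

Without real data the loop is an exact ratchet: it has no cycles, and it reaches a fixed point if confidences are compared at finite precision. For threshold decoding that falls back to the leftmost position, the worst case on $L$ positions is exactly $\lceil\varphi^{2L-5}\rceil$ rounds, where $\varphi$ is the golden ratio. With exact comparisons the loop can fail to converge, already on four positions.

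Real data, the usual safeguard, break the ratchet. For every real-data fraction $\lambda\in(0,1)$ there are binary data on which the fully synthetic loop stops after two rounds, while the mixed loop infinitely often moves by almost $1-\lambda$ in total variation, the largest possible amount. Under block decoding of randomly drawn data, the probability that the mixed loop converges decays exponentially in the number of blocks. Accumulating the data preserves the ratchet.

## 1 Introduction

A masked diffusion language model such as LLaDA (Nie et al., 2025) samples a group of masked positions independently at each step. Two common choices of group are the $k$ most confident positions and all positions above a confidence threshold (Wu et al., 2025). These models are also trained on their own outputs (Deschenaux and Gulcehre, 2025; Chen et al., 2025).

Han (2026) models a round of such training, with perfect learning, by the map $q\mapsto\lambda p+(1-\lambda)S(q)$. Here $S$ is the sampler and $p$ the data distribution. Near a generic product distribution a confidence rule acts as a fixed schedule, so the loop stops after one round for every $\lambda$ (Han, 2026, Cor. B.5). That paper observes continued drift in learned chains and interprets it through a first-order ratchet, in which learning errors change the schedule (Prop. D.1).

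The schedule can also change without any learning error. Decoding two positions together shifts the marginal of a third, which may then enter the group in the next round. This paper asks whether that process ends, and whether real data help it to end. Our contributions:

- *An exact ratchet* (Section 3.1). Without real data there are no cycles, and every finite-precision rule stops from every full-support start. With accumulated data every such rule converges.
- *The time to stop* (Sections 3.2 and 3.3). We determine the exact worst case for the simplest threshold rule. We also show that the threshold and top-2 rules with exact comparisons need not converge.
- *Oscillation caused by real data* (Section 4). Any fixed fraction of real data can turn a loop that stops into one that oscillates with nearly maximal amplitude. For long random data, non-convergence is typical.

| Training data | Finite-precision comparisons | Exact comparisons |
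|---|---|---|
| Latest samples only | always stops | no cycles; need not converge |
| Real data and all past samples | always converges | open |
| Latest samples and a fixed fraction of real data | may have no fixed point | may have no fixed point |

*Table 1. Confidence rules under perfect learning.*

## 2 Setup

**Confidence rules.** Let $q$ be a distribution on $\mathcal X^L$, with $\mathcal X$ finite. Distributions have full support unless stated otherwise. For a context $c$ (a set of decoded positions with their values), $q^c$ is the conditional law of the remaining positions.

The *confidence* of position $i$ is $\gamma_i=\max_a q(x_i=a)$. Fix a nondecreasing function $\sigma$. The *rank* of $i$ is $(\sigma(\gamma_i),-i)$, ordered lexicographically, so ties go to the left. The first group $A(q)$ is chosen by one of two rules.

- *Top-$k$* takes the $k$ positions of highest rank, or all positions if fewer remain.
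- The *threshold rule*, with $\tau\in(\frac12,1)$, takes the set $H(q)=\{i:\gamma_i\ge\tau\}$ of *confident* positions. If this set is empty, it falls back to the position of highest rank.

A rule is *exact* if $\sigma$ is the identity. It has *$B$ levels* if $\sigma$ takes $B<\infty$ values, as when confidences are rounded before they are compared. The *leftmost threshold rule* has constant $\sigma$.

With $A=A(q)$, the sampler is defined recursively by
$$
S(q)(x)=\prod_{i\in A}q(x_i)\cdot S\bigl(q^{x_A}\bigr)(x_{[L]\setminus A}).\tag{1}
$$
The groups chosen at all reached contexts form a *tree*. For any tree $T$, write $\operatorname{proj}_T(q)$ for the output when the groups come from $T$ and the conditionals from $q$.

**Perfect learning.** Following Han (2026), we study
$$
q_0=p,\qquad q_{t+1}=\lambda p+(1-\lambda)S(q_t).\tag{2}
$$
The *stopping time* is the least $t$ with $q_{t+1}=q_t$.

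**A three-position example.** Let $\mu$ be a full-support product law with $\mu(x_i=1)=b_i$. Put $\xi_i=\mathbf 1[x_i=1]-b_i$ and $v_i=b_i(1-b_i)$. For small $\eta>0$ define
$$
p_\eta=\mu\cdot\bigl(1+\eta(\xi_1\xi_2+\xi_1\xi_3-\xi_1\xi_2\xi_3)\bigr).
$$
This law has the marginals of $\mu$, and
$$
p_\eta(x_3=1\mid x_1,x_2)=b_3+\eta v_3\frac{\xi_1(1-\xi_2)}{1+\eta\xi_1\xi_2}.\tag{3}
$$
Averaging over independent $x_1,x_2$ shows that decoding $\{1,2\}$ first raises the probability of $x_3=1$ by
$$
\Delta=\eta^2v_1v_2v_3+O(\eta^3).\tag{4}
$$
We always take $b_3=\tau-\eta^3$, so this round carries position 3 across the threshold.

## 3 What the loop does without real data

### 3.1 An exact ratchet

By (1), a round preserves the marginals of its first group. Another position can overtake a member of that group, but no member loses confidence.

For top-$k$, let $\Psi(q)$ be the decreasing list of ranks in $A(q)$, with lists compared entrywise. For the threshold rule, let $\Psi(q)$ be $H(q)$ if this set is nonempty, and the highest rank otherwise. Sets are ordered by inclusion and lie above all ranks. In both cases $\Psi(q)$ determines $A(q)$.

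**Lemma 3.1 (Ratchet).** *If $q'$ has the same marginals as $q$ at the positions of $A(q)$, then $\Psi(q')\ge\Psi(q)$.*

*Proof.* The positions of $A(q)$ keep their confidences. Hence confident positions stay confident, and the $j$-th highest rank cannot fall for $j\le|A(q)|$. ∎

While the first group stays the same, each conditional $q^{x_A}$ runs the loop on fewer positions. The lemma therefore applies recursively (proofs: Appendix A).

**Theorem 3.2 (Global behaviour).** *Let $p$ have full support.*

*(a) For $\lambda=0$ and every rule, each periodic orbit is a fixed point.*

*(b) For $\lambda=0$ and a rule with $B$ levels, the stopping time is at most $(2kBL)^L$, where $k=1$ for a threshold rule.*

*(c) For a rule with $B$ levels and any $\alpha_t\in[0,1]$, the sequence $q_0=p$, $q_{t+1}=(1-\alpha_t)q_t+\alpha_tS(q_t)$ converges.*

The bound in (b) does not depend on the vocabulary or on the strength of dependence. In (c), the choice $\alpha_t=1/(t+2)$ pools the real data with equally large samples from all earlier models.

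### 3.2 The worst-case stopping time

**Theorem 3.3 (Exact worst case).** *Let $\lambda=0$, $L\ge2$ and $\tau\in(\frac12,1)$. Over all finite alphabets and full-support $p$, the largest stopping time of the leftmost threshold rule is*
$$
\lceil\varphi^{2L-5}\rceil=1,\,2,\,5,\,12,\,30,\,77,\dots,\qquad \varphi=\tfrac{1+\sqrt5}{2}.
$$
*It is attained on an open set of data distributions.*

The confident set can grow only $L$ times. Between two increases, however, the loop may run a whole worst-case instance on the remaining positions. This gives the upper bound.

For the lower bound we store a separate instance for each stage and encrypt it with a key held at one position. Until that position joins the first group, the instance is decoded exactly and does not change. The last round of each instance makes the next key position confident (Appendix B).

### 3.3 Exact comparisons need not converge

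With exact comparisons, two positions can overtake each other forever by shrinking amounts. The changes they cause elsewhere need not shrink.

**Theorem 3.4 (Non-convergence).** *Let $\lambda=0$. For the exact threshold rule with $L=4$ and any $\tau$, and for exact top-2 with $L=6$, there is a $p$ for which $q_{2t}$ and $q_{2t+1}$ converge to different limits.*

This $p$ lacks full support. The sampler never leaves its support, so no convention at null contexts is involved (Appendix C).

## 4 What real data do

Mixing in $p$ pulls the marginals of the first group back toward those of the data, so the hypothesis of Lemma 3.1 fails.

Consider $p_\eta$ with $b_1,b_2>\tau$. While position 3 is outside the first group, the drift (4) pushes it above the threshold. Once it is inside, the drift ends and the real data pull it below. Neither schedule can persist, and later positions can magnify each switch.

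**Theorem 4.1 (Oscillation of maximal amplitude).** *Fix any threshold rule, $\lambda\in(0,1)$ and $\varepsilon>0$. There is a full-support $p$ on binary sequences such that the loop without real data stops after two rounds, while the loop with fraction $\lambda$ satisfies*
$$
\operatorname{TV}(q_t,q_{t+1})\ge(1-\lambda)(1-\varepsilon)\quad\text{for infinitely many }t.
$$

Every iterate is at least $\lambda p$, so this distance never exceeds $1-\lambda$.

Non-convergence is also stable under perturbation of the data. For the next two statements, fix an alphabet with at least two letters and one of the following:

- any threshold rule and a length $\ell\ge3$;
- a top-$k$ rule with $k\ge2$ and $\sigma$ not constant on $(\frac12,1)$, and a length $\ell\ge k+1$.

**Proposition 4.2 (No fixed point).** *For each $\lambda\in(0,1)$ there is a nonempty open set $\mathcal U$ of full-support laws on $\mathcal X^\ell$ with the following property. If $p\in\mathcal U$ and $\lambda_t\to\lambda'\in(0,\lambda]$, then no sequence $q_{t+1}=\lambda_tp+(1-\lambda_t)S(q_t)$ converges. In particular, (2) has no fixed point.*

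The set $\mathcal U$ can be taken arbitrarily close to a product distribution. Thus genericity cannot be removed from Han's one-round result.

The *block sampler* decodes $K$ blocks of length $\ell$ from left to right and applies the rule inside each block.

**Theorem 4.3 (Non-convergence is typical).** *Draw the conditional law of the next block under $p$, independently for every prefix of whole blocks, from a fixed distribution with positive density on the simplex. For each $\lambda\in(0,1)$ there is a $\delta>0$, independent of $K$, such that*
$$
\mathbb P\bigl(\text{the loop (2) with the block sampler converges}\bigr)\le(1-\delta)^K.
$$
*For $\lambda=0$ and a rule with $B$ levels, the same loop stops within $(2kB\ell)^\ell$ rounds for every full-support $p$ and every $K$.*

The proofs are in Appendix D.

## 5 Related work

**Parallel decoding.** The closest work is Han (2026), which supplies the map (2) and the local results described in Section 1. Our limit calculation in Appendix D adapts its fixed-schedule identity (Prop. B.1) to trees. The shift of a later marginal by a parallel step is the mechanism of its Theorem 3.5. Its ratchet concerns interactions to first order, whereas ours concerns confidences and is exact.

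Webb et al. (2026) show that confidences cannot certify that a group is independent. Li et al. (2026) compute which interactions survive one pass. Cai et al. (2026) bound the trade-off between speed, accuracy and diversity and relate it to post-training objectives. To our knowledge, the global termination of (2) under confidence rules has not been studied.

**Training on generated data.** Enough real data make retraining locally stable under regularity assumptions (Bertrand et al., 2024). With exact sampling, any fixed fraction gives geometric convergence at the population level (Hardt, 2026, Sec. 6.1). Under confidence decoding, Theorems 4.1 and 4.3 show that no fraction in $(0,1)$ guarantees convergence. Theorem 3.2(c) gives a new reason for accumulation, which Gerstgrasser et al. (2024) support on statistical grounds. That retraining can oscillate without smoothness is known in performative prediction (Perdomo et al., 2020).

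**Techniques.** Lexicographic potentials and one-time pads are standard. Recursive slow instances go back to Klee and Minty (1972), and Vattani (2011) uses components that wake one another to slow down $k$-means. Appendix C uses a conflict between marginal and conditional independence, as in Simpson's paradox.

## 6 Limitations and conclusion

**Limitations.** We assume perfect learning and rules that do not see the sampled values, which excludes low-confidence remasking. The results do not explain the drift of Han's learned Ising chains, whose perfect-learning counterparts stop.

The instances of Theorem 3.3 use rapidly growing alphabets and very small probabilities. The worst case for a fixed alphabet is open. The example of Theorem 3.4 is finely tuned, and we do not know whether exact rules stop from almost every start. The constant $\delta$ in Theorem 4.3 may be very small.

**Conclusion.** At finite precision, self-distillation with a confidence rule stops because decoding a position first freezes its marginal. Stopping can take exponentially many rounds. Accumulating data keeps this mechanism intact, while a fixed fraction of real data removes it.

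## References

- Bertrand, Q., Bose, A. J., Duplessis, A., Jiralerspong, M., and Gidel, G. (2024). On the stability of iterative retraining of generative models on their own data. ICLR.
- Cai, R., et al. (2026). The speed–accuracy–diversity trilemma in diffusion language models. arXiv:2612.41707.
- Chen, Z., et al. (2025). dParallel: Learnable parallel decoding for dLLMs. Preprint.
- Deschenaux, J., and Gulcehre, C. (2025). Beyond autoregression: Fast LLMs via self-distillation through time. ICLR.
- Gerstgrasser, M., et al. (2024). Is model collapse inevitable? Breaking the curse of recursion by accumulating real and synthetic data. arXiv:2404.01413.
- Han, Z. (2026). Sampler drift and learning error in self-distilled masked diffusion language models. arXiv:2611.39463.
- Hardt, M. (2026). Retraining seeks stable signals. arXiv:2607.15623.
- Klee, V., and Minty, G. J. (1972). How good is the simplex algorithm? In *Inequalities III*.
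- Li, D., Jin, B., Wei, X., and Wang, H. (2026). Interaction retention and output-likelihood training in parallel sampling. arXiv:2611.28858.
- Nie, S., et al. (2025). Large language diffusion models. arXiv:2502.09992.
- Perdomo, J., Zrnic, T., Mendler-Dünner, C., and Hardt, M. (2020). Performative prediction. ICML.
- Vattani, A. (2011). $k$-means requires exponentially many iterations even in the plane. *Discrete & Computational Geometry* 45.
- Webb, R., Shidani, A., Bizeul, A., and Busbridge, D. (2026). Limits of confidence in diffusion. arXiv:2609.20581.
- Wu, C., et al. (2025). Fast-dLLM: Training-free acceleration of diffusion LLM by enabling KV cache and parallel decoding. arXiv:2505.22618.

## A Upper bounds: proofs for Sections 3.1 and 3.2

An *epoch* is a maximal interval of times on which $\Psi(q_t)$ is constant.

**Proof of Theorem 3.2.** Each part is proved by induction on $L$. The case of no positions is trivial.

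(a) By Lemma 3.1, $\Psi$ is constant on a periodic orbit, and so is the first group $A$. Every point of the orbit is an image under $S$, so the law of $x_A$ is the same product throughout. Each $q_t^{x_A}$ is a periodic orbit on fewer positions, hence constant.

(b) A strictly increasing chain of values of $\Psi$ has at most $kBL$ elements for top-$k$ and $BL+L$ for a threshold rule. So there are at most $C=2kBL$ epochs.

Consider an epoch starting at $s$. Under its rounds, the law of $x_A$ is constant from $s+1$, and each conditional is constant from $s+C^{L-1}$. If the latter time still belongs to the epoch, the loop has stopped. The stopping time is thus at most $C\cdot C^{L-1}$.

(c) Lemma 3.1 applies to $q_t$ and $q_{t+1}$, so the first group is eventually a constant $A$. From then on, the law of $x_A$ moves monotonically along a segment toward the product of its marginals, so it converges. For $c=x_A$,
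$$
q_{t+1}^c=(1-\alpha_t')q_t^c+\alpha_t'S(q_t^c),\qquad \alpha_t'=\frac{\alpha_tS(q_t)(c)}{q_{t+1}(c)}\in[0,1].
$$
These conditionals converge by induction. ∎

**Upper bound in Theorem 3.3.** Put $M_0=M_1=M_2=0$. For $L\ge3$ define
$$
d_0=d_1=M_{L-1},\quad d_j=\max(1,M_{L-j})\ \ (2\le j<L),\quad d_L=0,\qquad M_L=\sum_{j=0}^Ld_j.\tag{5}
$$
We claim that the marginals are constant from time $M_L$, and that $q_t$ is constant from time $M_L+1$. For $L\le2$ the marginals never change, and the claim follows.

Let $L\ge3$. Epochs correspond to increasing values of $j=|H(q_t)|$, and the first group has size $\max(1,j)$. Take an epoch starting at $s$ and continue it with its first group held fixed. The law of that group is constant from $s$ if $j\le1$, and from $s+1$ otherwise. Apply the induction hypothesis to the conditionals. It shows that this continuation has constant marginals from $s+d_j$ and is itself constant from $s+d_j+1$.

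The set $H$ depends only on the marginals, so an epoch that contains time $s+d_j$ never ends. A finite epoch therefore contains at most $d_j$ times. The last epoch, of type $j$, starts by time $\sum_{i<j}d_i$, and the claim follows.

From (5), $M_3=1$, $M_4=4$ and $M_{L+1}=3M_L-M_{L-1}$ for $L\ge4$. Hence $M_L=\varphi^{2L-5}-\varphi^{5-2L}$ for $L\ge3$. It follows that $M_L+1=\lceil\varphi^{2L-5}\rceil$, which also holds for $L=2$. ∎

## B The matching lower bound

For $L=2$, any two dependent bits with confidences above $\tau$ have stopping time 1. Let $L\ge3$.

We construct finitely supported laws, which need not have full support. The notation $q\to P$ means convergence in total variation, with $q$ ranging over laws whose support is a finite product set. For such $q$ the loop is well defined, and $q^c\to P^c$ whenever $P(c)>0$. A position is *free* if it is independent of all the others jointly. A letter is *fresh* if no other component of the construction uses it.

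### B.1 Laws that do not move

Call $P$ *inert* if $S(q)\to P$ as $q\to P$. Then $S^t(q)\to P$ for each fixed $t$. Equation (1) gives a sufficient condition:

> Every group $A$ that occurs as $A(q)$ arbitrarily near $P$ is independent under $P$, and its conditionals $P^{x_A}$ at contexts of positive probability are inert.

By induction, products are inert.

Call $P$ *locked at $h$* if:

1. the positions other than $h$ are mutually independent;
2. given all of them, $h$ has confidence at most $\frac12$;
3. at most one position to the right of $h$ is not free.

**Lemma B.1.** *Locked laws are inert.*

*Proof.* Use induction on the number of positions. Near $P$, position $h$ is not confident. A first group that omits $h$ is independent and leaves locked conditionals. A first group that contains $h$ is the fallback $\{h\}$, so $h$ is leftmost. Its conditionals are products by condition 3. ∎

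### B.2 Timers

A *timer* on $L$ positions with output $o$ is a law $P$ for which there is a $\delta>0$ such that all $q_0$ close enough to $P$ satisfy:

- $q_t(x_o=1)<\tau-\delta$ for $t<M_L$, and $q_{M_L}(x_o=1)>\tau+\delta$;
- $q_{M_L}$ is not a product, and all its positions are confident.

The second property gives $q_{M_L+1}\ne q_{M_L}$. The next proposition therefore completes Theorem 3.3, including its openness claim.

**Proposition B.2.** *A timer exists for every $L\ge3$ and $o\in\{L-1,L\}$.*

*Proof.* For $L=3$, use the binary $p_\eta$ with $b_1,b_2>\tau$, placing its third coordinate at $o$. Equations (3) and (4) give both properties.

Let $L\ge4$. Fix timers for all smaller lengths, with letters in a common $\mathbb Z_n$. List the positions other than $o$ as $g_1>\dots>g_{L-1}=1$, and put $g_L=o$ and $m_i(q)=q(x_{g_i}=1)$.

For $1\le j\le L-2$, call a law $R$ *$j$-good* if:

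- $m_i(R)=\tau$ for $i\le j$, and $m_i(R)\in(\frac12,\tau)$ for $i>j$;
- every sufficiently close $q_0$ with $m_1,\dots,m_j\ge\tau$ has the timer properties, with a common $\delta$ and with $d_j+\dots+d_{L-1}$ in place of $M_L$.

We build $j$-good laws $R_j$ for decreasing $j$. Let $\mathcal X_0=\{0,\dots,2n^L-1\}$. Let $\nu$ give mass $\tau$ to the letter 1 and spread the rest evenly over the other letters of $\mathcal X_0$.

*Step 1: the last two rounds.* In $R_{L-2}$, positions $g_2,\dots,g_{L-3}$ are free with law $\nu$. Write $U,V,W,Z$ for the letters at $g_1,g_{L-2},g_{L-1},g_L$. Their law depends on a small $w>0$ and on parameters $\beta_V,\beta_W,\beta_Z=\tau+O(w)$.

- $U$ equals $0,1,2$ with probabilities $1-\tau-w,\ \tau,\ w$.
- If $U=2$, then $W$ is uniform on $\{0,1,2,3\}$. Otherwise its probabilities are $1-\beta_W-2w^2,\ \beta_W,\ w^2,\ w^2$.
- Given $(U,W)$, the bits $V,Z$ are independent. They are fair on $E=\{U=2,\,W\ge2\}$ and have means $\beta_V,\beta_Z$ off $E$.

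Choose $\beta_V$ so that $m_{L-2}=\tau$. Initially $E$ has probability $e_0=w/2$.

Apply a round with first group $\{g_1,\dots,g_{L-2}\}$ and let $q_0\to R_{L-2}$. Given $(U,V)$, the pair $(W,Z)$ is a product or is locked at $W$. In the limit, the round thus only makes $U$ and $V$ independent. The probability of $E$ becomes
$$
e_1=w\Bigl(\frac{\tau}{2\beta_V+1}+\frac{1-\tau}{3-2\beta_V}\Bigr)=w\bigl(f(\tau)+f(1-\tau)+O(w)\bigr),
$$
where $f(z)=z/(2z+1)$. By strict concavity, $0<f(\tau)+f(1-\tau)<\frac12$.

A second round, whose first group also contains $W$, gives $e_2=w\bigl(e_1+2(1-w)w^2\bigr)$. For small $w$ we have $e_0>e_1>e_2$. Moreover,
$$
m_{L-1}=(1-w)\beta_W+\tfrac12(w-e_t)\quad(t=0,1),\qquad m_L=\beta_Z-(\beta_Z-\tfrac12)e_t\quad(t=0,1,2).
$$
The $e_t$ do not depend on $\beta_W$ or $\beta_Z$. Choose these two parameters so that $m_{L-1}$ strictly crosses $\tau$ in the first round and $m_L$ in the second. The rule then selects the two groups just used. At the end $Z$ still depends on $E$, so $R_{L-2}$ is $(L-2)$-good.

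For small $w$, the conditionals of this law given $U$ or given $W$ are inert, also after conditioning on free positions:

- Given $U=0$, $U=1$, $W=0$ or $W=1$, the law is a product.
- Given $U=2$, the confidences of $V,W,Z$ are below $\tau$. Only free positions are decoded until the fallback takes the leftmost position $W$, which leaves a product.
- Given $W=2$ or $W=3$, we have $U=2$ with probability $1-O(w)$. So $U$ is confident and $V,Z$ are not. The first group consists of $U$ and free positions, and it leaves a product.

*Step 2: adding a stage.* Let $1\le j\le L-3$, and suppose $R_{j+1}$ is built, with $g_2,\dots,g_j$ free of law $\nu$. Define $P_j$ as follows.

- Draw a sample of a timer on $\{g_{j+1},\dots,g_L\}$ with output $g_{j+1}$. This output is last or second last among these positions, and the timer runs for $M_{L-j}=d_j$ rounds.
- Independently draw $x_{g_j}$ uniformly from $\mathcal X_0$. Map it to a key in $\mathbb Z_n^{L-j-1}$ by a function whose fibres all have the same size, at least two.
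- Add the key to the letters at $g_{j+2},\dots,g_L$, and write the results in a fresh copy of $\mathbb Z_n$.
- If $j\ge2$, put a fresh constant at $g_1$ and make $g_2,\dots,g_{j-1}$ free with law $\nu$. If $j=1$, write $x_{g_1}$ in a fresh copy of $\mathcal X_0$.

Then $P_j$ is locked at $g_j$. The uniform key gives condition 1, and the fibres give condition 2. The only position to the right of $g_j$ that may fail to be free is $o$.

For a new small weight $w$, put
$$
R_j=(1-w)R'_{j+1}+wP_j .
$$
Here $R'_{j+1}$ is obtained from $R_{j+1}$ by independently changing a letter 0 to 1 at the positions in $\{g_1,g_j\}$. The probabilities of these changes are $O(w)$, chosen so that $m_1(R_j)=m_j(R_j)=\tau$. Positions $g_2,\dots,g_{j-1}$ remain free with law $\nu$.

Thus $R_j$ is a mixture of the law from Step 1 and of $P_{L-3},\dots,P_j$. These components are altered only in the laws of their free positions and in the split of $U$ between 0 and 1, which affects none of the inertness arguments. Because of the fresh letters, each of $x_{g_1}$ and $x_1$ identifies the component. We obtain two facts:

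(i) The conditionals of $R'_{j+1}$ given $x_{g_1},\dots,x_{g_j}$ are inert and depend only on $x_{g_1}$.

(ii) The conditionals of $R_j$ given $x_1$ are inert.

Let $q_0\to R_j$ with $m_1,\dots,m_j\ge\tau$, and run $d_j$ rounds with the first group held at $\{g_1,\dots,g_j\}$. The support of these positions under $R_j$ is a product set, so contexts outside it have mass $o(1)$ throughout. Contexts belonging to $P_j$ keep total mass $w+o(1)$, and each runs a relabelled timer. By (i), the other conditionals move by $o(1)$. Hence, for $t\le d_j$,
$$
\operatorname{TV}(q_t,R_{j+1})\le O(w)+o(1),\qquad m_{j+1}(q_t)=(1-w)\tau+w\theta_t+o(1).\tag{6}
$$
Here $\theta_t<\tau-\delta'$ for $t<d_j$ and $\theta_{d_j}>\tau+\delta'$, where $\delta'$ is the margin of the smaller timer. The first estimate uses that $g_1,\dots,g_j$ are independent under $R_{j+1}$.

Fix $w$ small in terms of $R_{j+1}$, and then take $q_0$ close to $R_j$. By (6), before time $d_j$ all of $m_{j+1},\dots,m_L$ lie in $(\frac12,\tau)$, bounded away from $\tau$. The rule therefore does select the group we held fixed. At time $d_j$ we have $m_1,\dots,m_{j+1}\ge\tau$, and the law lies in the neighbourhood required for $R_{j+1}$. So $R_j$ is $j$-good.

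*Step 3: the fallback stage.* Let $P_0$ have a fresh constant at position 1, and on positions $2,\dots,L$ a timer with output $g_1$. Put $P=(1-w)R_1+wP_0$ for a new small $w$.

Hold the first group at $\{1\}$. By (ii), the estimates (6) hold with $j=0$. No position is confident before time $d_0$, so the rule does select $\{1\}$. At time $d_0$ the law is close to $R_1$ and has $m_1>\tau$. Thus $P$ is a timer, with total time $d_0+\dots+d_{L-1}=M_L$. ∎

## C Exact comparisons: proof for Section 3.3

**Encoding.** Take a finite set of states $\omega$, each with two features $u,v$, and two partitions $\mathcal P_1,\mathcal P_2$ of it. Each $\mathcal P_i$ has a marked singleton $\{\omega_i\}$. Independently of $\omega$, draw a uniform key $\kappa\in[N]$ and two fair bits $r_1,r_2$. Put
$$
x_i=\begin{cases}*&\omega=\omega_i,\\(\kappa,\ \text{the cell of }\omega\text{ in }\mathcal P_i,\ r_i)&\text{otherwise}\end{cases}\quad(i=1,2),\qquad x_3=(\kappa,u),\quad x_4=(\kappa,v).
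$$
Suppose both marked states have probability in $(1/N,\frac12]$. These probabilities are then the confidences of $x_1,x_2$, while $x_3,x_4$ have confidence at most $1/N$. The exact threshold rule first decodes the $x_i$ whose marked state is likelier. Call this an *$i$-round*.

Suppose also that in every cell of $\mathcal P_i$:

- the support of $(u,v)$ is a product set;
- both features have confidence above $\tau$;
- the other marked state has conditional probability at most $\frac12$.

After $x_i\neq *$, the rule decodes $\{3,4\}$ and then the last position. After $x_i=*$, the state is known, and the remaining positions are decoded one at a time. An $i$-round thus preserves the encoding and the support. It replaces the law of $(u,v)$ in each cell of $\mathcal P_i$ by the product of its marginals.

We give mass $\frac12$ to each of two families of states, a clock and an oscillator.

**The clock.** Its states are $(u,v)\in\{1,2,3\}\times\{+,-\}$. Rows $u=1,2$ form one cell of $\mathcal P_1$, and rows $u=2,3$ form one cell of $\mathcal P_2$. All other clock cells are singletons. Mark $\omega_1=(3,+)$ and $\omega_2=(1,-)$.

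Row $u$ has mass $w_u$, and $v=+$ has probability $\theta+\epsilon_u$ in it. Choose $\theta\in(\tau,1)$ and row masses with
$$
w_3\theta=w_1(1-\theta),\qquad \frac{w_2}{w_2+\max(w_1,w_3)}>\tau .
$$
Start with $\epsilon_2=\epsilon_3<0<\epsilon_1$, with $\sum_uw_u\epsilon_u=0$, and with all $\theta+\epsilon_u$ in $(\tau,1)$.

A 1-round replaces $\epsilon_1,\epsilon_2$ by their weighted average, and a 2-round does the same to $\epsilon_2,\epsilon_3$. The weighted sum stays zero, and all $\epsilon_u$ stay in their initial range. The assumptions of the encoding therefore hold on the clock at all times if $N$ is large. Moreover,
$$
\mathbb P(\omega_1)-\mathbb P(\omega_2)=w_3\epsilon_3+w_1\epsilon_1=-w_2\epsilon_2 .
$$
When $\epsilon_2=\epsilon_3<0$, a 1-round occurs and gives $\epsilon_1=\epsilon_2>0$. A 2-round follows and gives $\epsilon_2=\epsilon_3<0$ again. The rounds alternate forever. Every two rounds multiply $\epsilon_3$ by $w_1w_3/((w_1+w_2)(w_2+w_3))<1$, so the clock converges.

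**The oscillator.** Its states are a separate copy of $\{0,1,2\}^2$, with $(0,0)$ split into two states $(0,0)_1,(0,0)_2$ of equal mass. They form a single cell of $\mathcal P_2$. In $\mathcal P_1$ they form the two cells
$$
\{(0,0)_a,\ (0,a),\ (a,0),\ (a,a)\},\qquad a=1,2,
$$
and the singletons $(1,2)$ and $(2,1)$.

Start from $\pi\otimes\pi$, with $\pi=(1-2e,e,e)$ and $e>0$ so small that both features have confidence above $\tau$ in every cell. Each four-state cell has odds ratio $\frac12$, so a 1-round changes the law. It preserves both marginals $\pi$ and the symmetry between $a=1$ and $a=2$. The following 2-round therefore restores the initial law exactly. The oscillator alternates between two distinct laws, which proves Theorem 3.4 for the threshold rule.

**Top-2.** Append a constant position and an independent position uniform on $N'<N$ letters. Choose $N'$ so that $1/N'$ is always below the probabilities of both marked states, enlarging $N$ if needed.

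The first group consists of the constant and $x_i$. If $x_i\ne*$, the second group is $\{3,4\}$, and the last group is independent. If $x_i=*$, the second group is the uniform position together with $x_3$. Then $x_4$ is determined, so both of these later groups are independent. The law of the states evolves as before. ∎

## D Real data: proofs for Section 4

**Proof of Theorem 4.1.** Take the binary $p_\eta$ with $b_1=b_2=\rho$, where $\tau<\rho<1$ and $\rho^2>1-\varepsilon/2$. For small $\eta$ we have $b_3+(1-\lambda)\Delta>\tau$, all conditionals (3) exceed $\frac12$, and the one at $(1,1)$ exceeds $\tau$.

Choose $\tau<a_0<a_1<1$ with $\rho a_1+(1-\rho)/2<\tau$. Append bits $y_1,\dots,y_n$, independent given $x$, with mean $a_v$ if $x=(1,1,v)$ and mean $\frac12$ otherwise. This defines $p$.

*Invariants.* The following hold for $p$ and are preserved under mixtures.

1. $x_1$ and $x_2$ have mean $\rho$.
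2. The mean of $x_3$ given $(x_1,x_2)$ exceeds $\frac12$, and it is at least $\tau$ at $(1,1)$.
3. Given $x=(1,1,v)$, the $y_i$ have a common mean in $[a_0,a_1]$. Given any other $x$, the vector $y$ is uniform.

Under these conditions no $y_i$ is confident at the start of decoding. The first group is $\{1,2,3\}$ if $q_t(x_3=1)\ge\tau$ (a *long* round), and $\{1,2\}$ otherwise (a *short* round).

If $(x_1,x_2)=(1,1)$, all remaining positions are confident and are decoded together. Otherwise they are independent. A short round preserves the law of $x_3$ given $(x_1,x_2)$, and a long round replaces it by the marginal. So $S$ also preserves the invariants.

*Both kinds of round recur.* If all late rounds were long, then $q_{t+1}(x_3=1)=\lambda b_3+(1-\lambda)q_t(x_3=1)$ would tend to $b_3<\tau$, a contradiction.

If all late rounds were short, each would mix $q_t(x_3\mid x_1,x_2)$ with $p(x_3\mid x_1,x_2)$, giving the latter weight at least $\lambda p(x_1,x_2)$. These conditionals would converge to those of $p$. Then $q_t(x_3=1)\to b_3+(1-\lambda)\Delta>\tau$, again a contradiction. Hence, for infinitely many $t\ge1$, round $t$ is short and round $t+1$ is long.

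*Amplitude.* Fix such a $t$. Put $\bar a=q_t(y_1=1\mid x_1=x_2=1)$ and $\gamma=\lambda\min_vp(x=(1,1,v))$. The number $\bar a$ is an average over $[a_0,a_1]$ in which the real data give each endpoint weight at least $\gamma$. Thus $|\bar a-a_v|\ge\gamma(a_1-a_0)$ for both $v$.

Given $x=(1,1,v)$, the $y_i$ are independent under both $S(q_t)$ and $S(q_{t+1})$. Under the first their mean is $\bar a$. Under the second it is a mixture of $\bar a$ and $a_v$, with weight at least $\gamma$ on $a_v$. The two means differ by at least $2\zeta:=\gamma^2(a_1-a_0)$, which does not depend on $n$ or $t$.

Apply Hoeffding's inequality to the event that $x_1=x_2=1$ and $|n^{-1}\sum_iy_i-\bar a|<\zeta$. For large $n$ it gives
$$
\operatorname{TV}\bigl(S(q_t),S(q_{t+1})\bigr)\ge\rho^2-4e^{-2n\zeta^2}\ge1-\varepsilon .
$$
By (2), $\operatorname{TV}(q_{t+1},q_{t+2})$ is $1-\lambda$ times this distance.

*Without real data.* Round 0 is short and round 1 is long. Under $q_2$ the three bits of $x$ are independent and confident, and the $y_i$ are independent given $x$. So $q_3=q_2$. ∎

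**Proof of Proposition 4.2.** Suppose $q_t\to q_*$. Then $q_*\ge\lambda'p$ has full support. Some tree $T$ is used infinitely often, so by continuity
$$
q_*=\lambda'p+(1-\lambda')\operatorname{proj}_T(q_*).
$$
If $T$ decodes $i$ at context $c$, then $\operatorname{proj}_T(q_*)(x_i\mid c)=q_*(x_i\mid c)$. This conditional is therefore a mixture of itself and $p(x_i\mid c)$, with positive weight on the latter, so the two are equal. It follows that
$$
q_*=p_{T,\lambda'}:=\lambda'p+(1-\lambda')\operatorname{proj}_T(p).
$$

It suffices to find a $p$ such that, for all $T$ and all $\lambda'\in[0,\lambda]$, strict inequalities between marginals and constants exclude the first group of $T$ near $p_{T,\lambda'}$. There are finitely many trees, and $[0,\lambda]$ is compact, so the same then holds on a neighbourhood $\mathcal U$ of $p$.

For top-$k$, choose $\tau\in(\frac12,1)$ such that $\sigma(u)<\sigma(v)$ whenever $u<\tau<v$. This is possible because $\sigma$ is not constant on $(\frac12,1)$. Call a position *high* if the letter 1 has a fixed probability in $(\tau,1)$, *middle* if it has probability $\tau-\eta^3$, and *low* if it is uniform.

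We place $p_\eta$ on three consecutive positions and make all others independent. As $\eta\to0$, all $p_{T,\lambda'}$ tend uniformly to one product law, so the three classes stay separated.

*Threshold rule.* Make positions 1 and 2 high, position 3 middle and the rest low, with $p_\eta$ on the first three. Near any $p_{T,\lambda'}$, only $\{1,2\}$ and $\{1,2,3\}$ can be selected.

- If $T$ starts with $\{1,2,3\}$, position 3 has confidence $\tau-\eta^3<\tau$.
- If $T$ starts with $\{1,2\}$, position 3 has confidence $\tau-\eta^3+(1-\lambda')\Delta>\tau$, by (4).

In both cases the rule selects the other group.

*Top-$k$.* Make positions $1,\dots,k-1$ high, positions $k,k+1$ middle and the rest low, with $p_\eta$ on $k-1,k,k+1$. A selected group consists of the high positions and one middle position.

If $T$ starts with such a group, its middle position keeps confidence $\tau-\eta^3$. By (4), which is symmetric in the last two coordinates, the other middle position has confidence above $\tau$. It has the higher rank, so the rule again selects a different group. ∎

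**Proof of Theorem 4.3.** For a prefix $c$ of whole blocks, let $r_t^c$ be the law of the next block under $q_t$. By the definition of the block sampler,
$$
r^c_{t+1}=\lambda_t^c\,r_0^c+(1-\lambda_t^c)S(r_t^c),\qquad \lambda_t^c=\frac{\lambda p(c)}{q_{t+1}(c)}.\tag{7}
$$
For $\lambda=0$ these are separate loops on $\ell$ positions, and Theorem 3.2(b) gives the second claim.

Let $\lambda>0$, and let $F_j$ be the event that the law of the first $j$ blocks converges. By (7), this event and the limit $q_\infty$ depend only on the draws for those blocks.

On $F_j$, let $c$ be the first prefix of $j$ blocks with $q_\infty(c)\ge p(c)$. One exists because both laws sum to one. Then $\lambda_t^c$ converges to a number in $(0,\lambda]$.

Conditionally on the earlier draws, $r_0^c$ lies in the open set $\mathcal U$ of Proposition 4.2 with a fixed probability $\delta>0$. In that case $r_t^c$ does not converge. Since $q_\infty(c)>0$, the event $F_{j+1}$ then fails. Hence $\mathbb P(F_{j+1})\le(1-\delta)\mathbb P(F_j)$, and $\mathbb P(F_K)\le(1-\delta)^K$. ∎
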